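\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}

\title{\LARGE\bf A Short Proof of the Global Linear Convergence of Flexible ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible ALADIN is a distributed optimization method in which only a random subset of the agents reports to the coordinator in each iteration. Its main convergence theorem, due to Du, Zhou, Zhu and Rikos, states that an energy function decays linearly in expectation for smooth strongly convex consensus problems. The existing proof rests on a separate convergence theory for the synchronous method. This paper gives a self-contained proof, with an explicit rate, from one identity and one inequality per agent. The same lines settle the resource allocation variant.
\end{abstract}

\section{Introduction}

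Many problems in machine learning, control and power systems are solved by $N$ agents with private objectives $f_i$. Two formulations are standard: a) \emph{resource allocation},
\begin{equation}\label{eq:RA}
\min_{x_i\in\mathbb R^{n_i}}\ \sum_{i=1}^N f_i(x_i)\quad
\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,
\end{equation}
and b) \emph{consensus},
\begin{equation}\label{eq:C}
\min_{x_i,y\in\mathbb R^{n}}\ \sum_{i=1}^N f_i(x_i)\quad
\text{s.t.}\quad x_i=y .
\end{equation}
The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method alternates local minimizations with a coordinating quadratic program. Typical ALADIN \cite{HFD,HJ} solves \eqref{eq:RA}, and Consensus ALADIN (C-ALADIN) \cite{DW} solves \eqref{eq:C}.

Both methods wait for every agent in every iteration. To allow for packet loss, Du, Zhou, Zhu and Rikos \cite{Flex} introduced the random polling variants Flexible Typical ALADIN (FT-ALADIN) and Flexible Consensus ALADIN (FC-ALADIN). Our subject is their main result, \cite[Theorem~1]{Flex}, on the global linear convergence of FC-ALADIN. Their non-convex and inexact results concern modified iterations and are not treated here.

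\subsection{Related Work}

We review the two existing routes to results of this kind.

The first is specific to ALADIN and has four steps. One expresses the new local minimizer through two consecutive primal-dual iterates \cite[Eq.~(24)]{DW}. One substitutes this formula into a summed convexity inequality and rearranges it into a difference of energies \cite[Eq.~(26)]{DW}. One then bounds the energy after coordination by the local errors. This bound is stated in \cite[Theorem~2]{DW}, and is part of \cite[Theorem~3]{DWJR} for Lipschitz gradients. Finally, \cite{Flex} quotes the resulting synchronous contraction and writes the expected energy as a convex combination of the old energy and the energy after a full step. This last step is immediate if all agents are polled together. Otherwise it needs an argument, which \cite{Flex} does not give, because every coordinated variable depends on the whole active set.

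The second route is operator splitting. In the variables $y+B_i^{-1}\lambda_i$, FC-ALADIN with constant $B_i$ is a random block-coordinate Peaceman--Rachford method. FedSplit \cite{PW} and Fed-PLT \cite{BLJ} are built on the same splitting, and Fed-PLT, which allows partial participation, is the closest work outside ALADIN. After this identification, one can combine the contraction theorem of Giselsson and Boyd \cite{GB}, proved through conjugates and cocoercivity, with the stochastic fixed point theorem of Combettes and Pesquet \cite{CP}. This gives a sharper rate than ours.

We use none of these theorems, but we borrow three classical ideas. Adding a primal and a dual vector that lie in orthogonal subspaces goes back to Spingarn \cite{Sp}. The difference of squares in \eqref{eq:agent} is the estimate of Lions and Mercier \cite{LM}. Taking expectations block by block is standard, see \cite{IBCH,CP}.

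\subsection{Contributions}

We observe that the energy function of \cite{Flex} is a sum over the agents in two ways, $\sum_iU_i=\sum_iV_i$. An idle agent keeps its $U_i$, and an active agent replaces it by at most $V_i/(1+\delta)$. The theorem follows at once. No synchronous result is needed, nothing is estimated in the coordination step, and no operator is introduced. The complete proof is Appendix~\ref{app:main}, and Table~\ref{tab} compares its ingredients with those of the two routes above.

The proof does not depend on the other two theorems of this paper. Theorem~\ref{thm:hyp} shows that our reading of the hypotheses of \cite{Flex} is needed. Theorem~\ref{thm:FT} covers FT-ALADIN, whose analysis \cite{Flex} postpones.

\begin{table}[h]
\caption{Ingredients of the Convergence Proofs}
\label{tab}
\centering
\begin{tabular}{|p{1.6cm}||p{5.9cm}|}
\hline
ALADIN \cite{DW,DWJR,Flex} &
Formula for the local minimizer; energy difference identity; bound on the coordinated energy; averaging identity (not derived)\\
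\hline
Splitting \cite{GB,CP,BLJ} &
Fixed point reformulation; contraction of one reflection; nonexpansiveness of the other; stochastic fixed point theorem; return to $(y,\lambda)$\\
\hline
\textbf{This paper} &
Identity \eqref{eq:split}; inequality \eqref{eq:agent}; linearity of expectation\\
\hline
\end{tabular}
\end{table}

\textbf{Notation:} We write $\|v\|_B^2=v^\top Bv$, and $\|\cdot\|$ is the Euclidean or spectral norm. A superscript $k$ is an iteration index, and $(\cdot)^+$ is the value one iteration later. Sums over $i$ run from $1$ to $N$.

\section{Flexible ALADIN}\label{sec:alg}

Algorithm~\ref{alg} is FC-ALADIN \cite[Algorithm~2]{Flex} with constant matrices $B_i$, which is the setting of \cite[Theorem~1]{Flex}.

\begin{algorithm}[h]
\small
\caption{Flexible Consensus ALADIN (FC-ALADIN)}
\label{alg}
\textbf{Initialization:} Choose symmetric $B_i\succ0$, a point $y$, and $\lambda_i$ with $\sum_i\lambda_i=0$. Set $x_i=y$ and $g_i=-\lambda_i$.\\
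\textbf{Repeat:}
\begin{enumerate}
\item \textbf{Agents update:} Draw the active set $\mathcal C$. For $i\in\mathcal C$,
\begin{align}
x_i^+&=\arg\min_x\ f_i(x)+\lambda_i^\top x+\tfrac12\|x-y\|_{B_i}^2,\label{eq:x}\\
g_i^+&=B_i(y-x_i^+)-\lambda_i.\label{eq:g}
\end{align}
For $i\notin\mathcal C$, keep $x_i^+=x_i$ and $g_i^+=g_i$.
\item \textbf{Coordination:}
\begin{align}
y^+&=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i^+-g_i^+),\label{eq:y}\\
\lambda_i^+&=B_i(x_i^+-y^+)-g_i^+\quad\text{for all }i.\label{eq:lam}
\end{align}
\end{enumerate}
\end{algorithm}

In each iteration, every agent is active with probability $p\in(0,1]$:
\begin{equation}\label{eq:prob}
\mathbb P\big(i\in\mathcal C^k\mid\mathcal C^1,\dots,\mathcal C^{k-1}\big)=p .
\end{equation}
Within an iteration the agents may be correlated arbitrarily.

Equations \eqref{eq:y} and \eqref{eq:lam} say exactly that each new iterate satisfies
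\begin{equation}\label{eq:inv}
B_iy+\lambda_i=B_ix_i-g_i,\qquad \sum_i\lambda_i=0 .
\end{equation}
The initialization makes \eqref{eq:inv} true for $k=1$ too, and any other start satisfying \eqref{eq:inv} would do. This convention is implicit in \cite{Flex}. That paper does not specify $x_i^1,g_i^1$, but its proof lets an iteration without updates preserve $(y,\lambda)$, which is \eqref{eq:inv}. Its Section~III-C also takes $\sum_i\lambda_i=0$ in all iterations.

FT-ALADIN has one point $y_i$ per agent and a single multiplier $\lambda$. Its agents use \eqref{eq:x} and \eqref{eq:g} with $(y_i,A_i^\top\lambda)$ in place of $(y,\lambda_i)$.\footnote{This is the gradient formula in the introduction of \cite{Flex}. Algorithm~1 there prints a scalar $\rho$ in place of $B_i$.} Its coordinator computes the new $y_i$ and $\lambda$ from the new $x_i,g_i$ by solving
\begin{equation}\label{eq:invT}
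B_iy_i+A_i^\top\lambda=B_ix_i-g_i,\qquad \sum_iA_iy_i=b .
\end{equation}
As in \cite{Flex}, this presupposes that $\sum_iA_iB_i^{-1}A_i^\top$ is invertible.

\section{Convergence Theory of Flexible ALADIN}

Section~\ref{sec:main} states the main theorem, Section~\ref{sec:hyp} examines its hypotheses, and Section~\ref{sec:FT} treats FT-ALADIN.

\subsection{Global Convergence of FC-ALADIN for Strongly Convex Cases}\label{sec:main}

Let each $f_i$ be $\mu_i$-strongly convex and $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz, as in \cite[Assumption~4]{DWJR}. The solution of \eqref{eq:C} consists of the unique minimizer $y^*$ of $\sum_if_i$ and the multipliers $\lambda_i^*=-\nabla f_i(y^*)$, which sum to zero. For all $x$,
\begin{equation}\label{eq:ass}
\begin{split}
(x-y^*)^\top(\nabla f_i(x)+\lambda_i^*)&\ge\mu_i\|x-y^*\|^2,\\
\|\nabla f_i(x)+\lambda_i^*\|&\le L_i\|x-y^*\|.
\end{split}
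\end{equation}
The energy function of \cite{DW,Flex} is
\begin{equation}\label{eq:energy}
\mathcal L(y,\lambda)=\sum_i\Big(\|y-y^*\|_{B_i}^2+\|\lambda_i-\lambda_i^*\|_{B_i^{-1}}^2\Big).
\end{equation}
The following is \cite[Theorem~1]{Flex}, with an explicit $\delta$ that depends neither on $p$ nor on the initial point.

\begin{theorem}\label{thm:main}
Let each $f_i$ be $\mu_i$-strongly convex and $L_i$-smooth, let the $B_i\succ0$ be symmetric and constant, and put
\[
\delta=\min_i\frac{4\mu_i}{\|B_i^{-1}\|\,(\|B_i\|+L_i)^2}>0 .
\]
Then, under \eqref{eq:prob}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\mathbb E\big[\mathcal L(y^k,\lambda^k)\big]\le\alpha^{k-1}\mathcal L(y^1,\lambda^1)
\end{equation}
for all $k\ge1$, where $\alpha=\frac{p}{1+\delta}+(1-p)<1$.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:main}. \hfill$\blacksquare$

\subsection{Convergence of FC-ALADIN for General Initial Points and Non-Lipschitz Cases}\label{sec:hyp}

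The statement in \cite{Flex} does not list the condition $\sum_i\lambda_i^1=0$ and does not define ``smooth''. The next theorem shows that \eqref{eq:rate} is false without that condition, and also false if ``smooth'' means only $C^\infty$. It records what remains true in both cases.

\begin{theorem}\label{thm:hyp}
a) If $\lambda^1$ is arbitrary in Theorem~\ref{thm:main}, then \eqref{eq:rate} holds with its right side doubled, and can fail as written.

b) Let the $f_i$ be strongly convex with locally Lipschitz gradients. If all agents are polled together or not at all, in particular if $p=1$, then \eqref{eq:rate} holds for some $\delta>0$ depending on the initial point.

c) Let the agents be polled independently with $0<p<1$. There are strongly convex polynomials $f_i$ and a start with $\sum_i\lambda_i^1=0$ for which \eqref{eq:rate} fails for every $\delta>0$.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:hyp}. \hfill$\blacksquare$

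\subsection{Global Convergence of FT-ALADIN for Strongly Convex Cases}\label{sec:FT}

Let $(y_i^*,\lambda^*)$ be the primal-dual solution of \eqref{eq:RA}, so that $\nabla f_i(y_i^*)=-A_i^\top\lambda^*$ and $\sum_iA_iy_i^*=b$.

\begin{theorem}\label{thm:FT}
Let $f_i$, $B_i$ and $\alpha$ be as in Theorem~\ref{thm:main}, and let \eqref{eq:prob} hold. If FT-ALADIN starts from a point satisfying \eqref{eq:invT}, then \eqref{eq:rate} holds for
\[
\mathcal L=\sum_i\Big(\|y_i-y_i^*\|_{B_i}^2+\|A_i^\top(\lambda-\lambda^*)\|_{B_i^{-1}}^2\Big).
\]
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:FT}. \hfill$\blacksquare$

\section{Conclusion}

The energy function of Flexible ALADIN splits into terms that only their own agent can change. This reduces global linear convergence, for both consensus and resource allocation, to one inequality for a single agent. The argument needs constant $B_i$. Combining it with Hessian updates, as studied for synchronous C-ALADIN in \cite{DWuJR}, is left to future work.

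\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\tilde y=y-y^*$, $\tilde x_i=x_i-y^*$, $\tilde\lambda_i=\lambda_i-\lambda_i^*$, $\tilde g_i=g_i+\lambda_i^*$, and set
\[
U_i=\|B_i\tilde y+\tilde\lambda_i\|_{B_i^{-1}}^2,\qquad
V_i=\|B_i\tilde y-\tilde\lambda_i\|_{B_i^{-1}}^2 .
\]
The cross terms add up to $\pm2\tilde y^\top\sum_i\tilde\lambda_i=0$, so
\begin{equation}\label{eq:split}
\sum_iU_i=\sum_iV_i=\mathcal L(y,\lambda).
\end{equation}

By \eqref{eq:inv}, $U_i=\|B_i\tilde x_i-\tilde g_i\|_{B_i^{-1}}^2$ in every iteration. Hence $U_i^+=U_i$ for $i\notin\mathcal C$.

For $i\in\mathcal C$, \eqref{eq:g} gives $V_i=\|B_i\tilde x_i^++\tilde g_i^+\|_{B_i^{-1}}^2$, and optimality in \eqref{eq:x} gives $g_i^+=\nabla f_i(x_i^+)$. By \eqref{eq:ass},
\begin{equation}\label{eq:agent}
V_i-U_i^+=4(\tilde x_i^+)^\top\tilde g_i^+\ge4\mu_i\|\tilde x_i^+\|^2\ge\delta U_i^+,
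\end{equation}
where the last step uses $U_i^+\le\|B_i^{-1}\|(\|B_i\|+L_i)^2\|\tilde x_i^+\|^2$.

The past determines $U_i$ and $V_i$, so \eqref{eq:prob}, \eqref{eq:split} and \eqref{eq:agent} yield
\begin{equation}\label{eq:step}
\begin{split}
\mathbb E\big[\mathcal L(y^+,\lambda^+)\mid\text{past}\big]
&\le\sum_i\Big(\frac{p\,V_i}{1+\delta}+(1-p)U_i\Big)\\
&=\alpha\,\mathcal L(y,\lambda).
\end{split}
\end{equation}
Taking expectations and iterating gives \eqref{eq:rate}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:hyp}}\label{app:hyp}

\emph{a)} The second equation of \eqref{eq:inv} can fail only for $k=1$. There we still have $\sum_i(U_i+V_i)=2\mathcal L$, so each sum in \eqref{eq:split} is at most $2\mathcal L$. Thus \eqref{eq:step} holds with $2\alpha$ in the first iteration and with $\alpha$ afterwards.

For the failure, take $N=n=p=B_1=1$, $f_1(x)=x^2/14$ and $(y^1,\lambda^1)=(1,-1)$. The next iterate is $(3/2,0)$, so the energy rises from $2$ to $9/4$.

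\emph{b)} Without any Lipschitz bound, Appendix~\ref{app:main} remains valid with $\delta=0$. Hence an iteration that polls all agents, or none, does not increase $\mathcal L$. For an active agent, $(\tilde x_i^+)^\top\tilde g_i^+\ge0$ then gives
\[
\|\tilde x_i^+\|_{B_i}^2\le V_i\le\mathcal L(y^1,\lambda^1).
\]
Now apply Appendix~\ref{app:main} with $L_i$ a Lipschitz constant of $\nabla f_i$ on this compact ellipsoid around $y^*$.

\emph{c)} We exhibit a polling sequence that makes $\lambda_2-\lambda_3$ exponentially large, and show that this difference then decays slowly. Take $N=3$, $n=1$, $B_i=1$ and
\[
f_1(x)=\frac{x^2}{210},\qquad f_2(x)=f_3(x)=\frac{x^2}{2}+\frac{x^4}{4}.
\]
Then $y^*=0$ and $\lambda^*=0$. Put $z_i=y+\lambda_i$, so that $y=\frac13\sum_iz_i$ and $\mathcal L=\sum_iz_i^2$. An idle agent keeps $z_i$. An active agent has $x_i^++f_i'(x_i^+)=2y-z_i$ and $z_i^+=x_i^+-f_i'(x_i^+)$. Since $(2y-z_i)^2=V_i\le\mathcal L$, this gives
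\begin{equation}\label{eq:ex}
\begin{split}
z_1^+&=\tfrac{52}{53}(2y-z_1),\\
z_i^+&=z_i-2y+2x_i^+,\quad |x_i^+|\le\mathcal L^{1/6}\quad(i=2,3).
\end{split}
\end{equation}

\emph{Growth.} Start from $y^1=7s$ and $\lambda^1=s(6,-3,-3)$ with $s>0$. Call polling $\{2,3\}$ and then $\{1,2,3\}$ a cycle. A cycle at most doubles $\mathcal L$, because $U_i^+\le U_i+V_i$ in its first iteration and $U_i^+\le V_i$ in its second. By \eqref{eq:ex}, it maps $v=(z_1,y)^\top$ to $Mv+O(\mathcal L^{1/6})$, where
\[
M=-\frac1{159}\begin{pmatrix}156&104\\105&17\end{pmatrix}.
\]
The eigenvalues of $M$ are $-4/3$ and $13/53$, so $\|M^j\|=O((4/3)^j)$. The initial vector $v=s(13,7)^\top$ is an eigenvector for $-4/3$. After $m$ cycles, therefore,
\[
y=7s\big(-\tfrac43\big)^m+O\Big(s^{1/3}\sum_{j=0}^{m-1}\big(\tfrac43\big)^{m-1-j}\,2^{j/6}\Big),
\]
with an absolute implied constant. As $2^{1/6}<4/3$, we can fix $s$ so large that $|y|\ge(4/3)^m$ for all $m$. From now on constants may depend on $s$.

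After $m$ cycles $z_2=z_3$ by symmetry. Next poll $\{2\}$ alone, and put $D=z_2-z_3$. By \eqref{eq:ex}, the resulting iterate has $|D|\ge(4/3)^m$ for large $m$, and $\mathcal L=O(2^m)$. Let $\mathcal A_m$ be the event that the first $2m+1$ active sets are the ones just described. Then $\mathbb P(\mathcal A_m)\ge q^{6m+3}$, where $q=\min\{p,1-p\}$.

\emph{Slow decay.} Condition on $\mathcal A_m$. By \eqref{eq:step} with $\delta=0$, the expected energy stays $O(2^m)$ in all later iterations. Agents $2$ and $3$ are active with the same probability, so the terms $-2y$ in \eqref{eq:ex} cancel in expectation:
\[
\big|\mathbb E[D^+-D\mid\text{past}]\big|\le4\mathcal L^{1/6}.
\]
By Jensen's inequality, $\mathbb E[D\mid\mathcal A_m]$ changes by $O(2^{m/6})$ per iteration. After $m^2$ further iterations, that is, for $k=m^2+2m+2$,
\[
\big|\mathbb E[D^k\mid\mathcal A_m]\big|\ge(4/3)^m-O(m^22^{m/6})\ge2
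\]
for large $m$. Since $\mathcal L\ge D^2/2$, we get $\mathbb E[\mathcal L(y^k,\lambda^k)]\ge q^{6m+3}$. For every $\alpha\in(0,1)$ this exceeds $\alpha^{k-1}\mathcal L(y^1,\lambda^1)$ once $m$ is large. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:FT}}\label{app:FT}

In Appendix~\ref{app:main}, replace $y,y^*,\lambda_i,\lambda_i^*$ by $y_i,y_i^*,A_i^\top\lambda,A_i^\top\lambda^*$, and \eqref{eq:inv} by \eqref{eq:invT}. The cross terms now add up to
\[
\pm2(\lambda-\lambda^*)^\top\sum_iA_i(y_i-y_i^*)=0 .
\]
So \eqref{eq:split} holds, and the remaining lines are unchanged. \hfill$\blacksquare$

\end{document}
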